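# Relay: The Minimal Spacing of Sparse Changes in Regression When Segments Are Too Short to Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Changepoint methods for high-dimensional regression usually fit a model within each segment. With $s$ active coefficients out of $p$, they need about $s\log p$ observations between changes. We determine the spacing $\delta$ that is needed when each change alters only $d$ coefficients.

We propose Relay, a polynomial-time procedure that hands fitted models across changepoints and corrects them at successively finer scales. Suppose that the data are independent and sub-Gaussian with a well-conditioned covariance, that the sample size $n\gtrsim s\log p$ and the coefficients are polynomially bounded, and that bounds on the model parameters are known. For any $\delta\gtrsim d\log p$, Relay detects and localizes changes as if the unchanged coefficients were known and the noise variance were multiplied by a factor of order $(4s/d)^{O(d\log p/\delta)}$.

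Under a standard Gaussian design with $2\le d\le s\le p^{1/5}$ and $n\ge 4s\delta/d$, we prove that no method avoids this inflation. If in addition $d$ and $s/d$ diverge, $n=p^{o(1)}$, and the coefficient bound is a large fixed power of $n$, then the minimal spacing for changes of the size of the noise is
$$(2+o(1))\,d\log p\cdot\frac{\log(s/d)}{\log\log(s/d)},$$
and it is attained in polynomial time.

## 1 Introduction

Changepoint detection divides an ordered sample into stretches on which a statistical model stays the same. In sparse regression, the usual approach fits a lasso on many candidate segments and searches for the best segmentation. The Reliever method of Qian et al. (2025) showed that most of these fits are unnecessary, because a model trained on one interval can stand in for the models of many intervals containing it. One restriction remains. A proxy is still trained from scratch inside a segment, so segments must contain order $s\log p$ observations.

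If a change alters only $d\ll s$ coefficients, almost everything learned before it is still true afterwards. This suggests reusing fits *across* changepoints. One might then expect $d$ to replace $s$ in the signal condition, so that changes of size $\Delta$ in noise of variance $\sigma^2$ need spacing $\sigma^2d\log p/\Delta^2$. We show that this is true for weak changes and false for strong ones. Under the conditions of Corollary 1, the correct order is
$$
\delta_{\mathsf c}=\frac{d\log p\,\log\rho}{\log\left(1+\sigma^{-2}\Delta^2\log\rho\right)},\qquad \rho=\frac{4s}{d}. \tag{1}
$$
Table 1 compares (1) with earlier guarantees.

**Table 1.** Sufficient spacing, up to constants, for $d$-sparse changes of size $\Delta\le\sigma$. Here $M$ bounds the Euclidean norm of the coefficients, $n\gtrsim s\log p$, and $n$ and $M/\sigma$ are polynomial in $p$.

| Approach | Spacing |
|---|---|
| Lasso segmentation, including Reliever | $\sigma^2s\log p/\Delta^2$ |
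| Covariance scanning (Cho et al., 2024) | $(\sigma^2+M^2)\,d\log p/\Delta^2$ |
| Complementary sketching (Gao and Wang, 2022) | needs windows longer than $p$ |
| Relay | $\delta_{\mathsf c}\lesssim d\log p\,(\sigma^2/\Delta^2+\log\rho)$ |

### 1.1 Our Idea

We first explain (1) heuristically. Write $u\approx d\log p/\delta$. Consider a coefficient that is active for $N$ observations in noise of variance $V$. It cannot be found if its square is below $2V\log p/N$, and it then acts as additional noise. That noise hides larger coefficients on shorter stretches, which in turn add more noise.

Take nested stretches of lengths $j\delta$, $j\lesssim s/d$, each ending at a changepoint that switches off about $d$ hidden coefficients. On the innermost stretch, the variance is multiplied by about $\prod_j(1+2u/j)\approx\rho^{2u}$.

Relay descends through the same scales. Each interval of a dyadic tree inherits its parent's model and corrects it using the data of its sibling. The sibling may contain many changepoints and no segment long enough for a fit. Nevertheless, the correction must lose only a factor $1+O(u)$, since a fixed loss at each scale would accumulate to a fixed power of $\rho$.

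### 1.2 Our Contributions

- For sub-Gaussian data, we bound the error of the relayed models simultaneously at all times (Theorem 1). This gives detection and localization guarantees that allow many changes and very large jumps (Theorem 2).
- For a standard Gaussian design with $2\le d\le s\le p^{1/5}$ and $n\ge\rho\delta$, we prove that an inflation factor $\rho^{cu}$ is unavoidable for detection, localization and coefficient estimation (Theorem 3).
- When also $d,\rho\to\infty$, $u\to0$ and $nM/\sigma=p^{o(1)}$, we show that the exact exponent is $(2+o(1))u$ (Theorems 3 and 4).

Corollary 1 converts these results into the spacing (1) and its sharp constant.

### 1.3 Related Works

**Comparison with segment-wise fitting.** The guarantees of Leonardi and Bühlmann (2016), Rinaldo et al. (2021), Xu et al. (2024) and Qian et al. (2024, 2025) need a model to be estimable within a segment. Taking $d=2s$ in Theorem 2 recovers the signal condition of Qian et al. (2025). Localization at the rate $\Delta^{-2}$ for long segments is already known (Xu et al., 2024).

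**Comparison with methods for sparse differences.** Gao and Wang (2022) project out the common coefficients, which requires more observations than variables. Cho et al. (2024) scan the covariances between covariates and response. They allow short segments, but the unchanged coefficients contribute to the noise. Cho and Li (2025) derive minimax boundaries for a single change, measured relative to the variance of the response. Our scan is a covariance scan applied to residuals. The question answered here is how small those residuals can be made.

**Sources of the techniques.** Several ingredients have antecedents.

- Sparse corrections of an earlier fit appear in dynamic compressed sensing (Ba et al., 2012) and in transfer and continual learning (Li et al., 2022; Guo et al., 2026). Training on siblings follows Joulani et al. (2015).
- Our inner iteration is a reweighted relative of model-based hard thresholding (Baraniuk et al., 2010). It reuses held-out data through the description-length argument of Dwork et al. (2015).
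- The lasso bound with leading constant one follows the approach of Koltchinskii et al. (2011). Windows are aggregated from the bottom up, as in Pilliat et al. (2023).
- The lower bound combines soft covering (Wyner, 1975; Cuff, 2013) with variance matching (Verzelen, 2012; Reeves et al., 2019). Its amplitudes resemble the power allocation of Joseph and Barron (2014).

### 1.4 Notation

Write $\|z\|_\Sigma^2=z^\top\Sigma z$ and $\|z\|_{(d)}=\max\{w^\top z:\|w\|_2=1,\ \|w\|_0\le d\}$. For a sequence of vectors $a=(a_1,\dots,a_R)$, let
$$D(a)=\sum_{r=1}^R\|a_r-a_{r-1}\|_0,\qquad a_0=0.$$
An interval stands for the integers it contains. The symbol $[z]_h$ denotes $z$ clipped to $[-h,h]$.

We use the norms $\|\cdot\|_{\Psi_1}$ and $\|\cdot\|_{\Psi_2}$, and Hoeffding's and Bernstein's inequalities, as in Vershynin (2018, Chapter 2). Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $C_x$ of Condition 2. Their values may change from line to line.

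## 2 Methodology

### 2.1 The Changepoint Model

We observe
$$y_i=x_i^\top\theta_i+\epsilon_i,\qquad i=1,\dots,n,$$
where $x_i\in\mathbb R^p$ and $\mathbb E x_ix_i^\top=\Sigma$. The changepoints $\tau_1<\dots<\tau_K$ are the indices with $\theta_{\tau_k+1}\ne\theta_{\tau_k}$. Put $\tau_0=0$, $\tau_{K+1}=n$ and $\Delta_k=\|\theta_{\tau_k+1}-\theta_{\tau_k}\|_\Sigma$.

The procedure receives the bounds $s,d,\delta,M,\sigma,\kappa,C_x$ of Conditions 1 and 2 below. It does not know $\Sigma$ or $K$. Set
$$L=\log(npM/\sigma),\qquad u=dL/\delta,\qquad\rho=4s/d.$$

### 2.2 Correcting an Inherited Model

The routine $\mathsf{Update}(W,b,V,m)$ receives a set $W$ of $N$ indices, an inherited vector $b$, a variance bound $V$ and an integer budget $m\ge1$. Fix a small constant $\eta$ with $1/\eta$ an integer, and put
$$\Lambda=\eta^{-2},\qquad R=m\eta^{-3},\qquad \ell=\Bigl\lfloor\frac{N}{R(3+1/\eta)}\Bigr\rfloor,\qquad\Gamma=e^{-L}\mathbb Z\cap[-e^L,e^L].$$

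Replace $y_i$ by $(y_i-x_i^\top b)/\sqrt V$. Cut $W$ into $R$ consecutive blocks of $(3+1/\eta)\ell$ indices and discard the remainder. In time order, block $r$ consists of a left *probe*, a score part $G_r$, a fitting part $F_r$ and a right probe. The part $F_r$ has $\ell/\eta$ indices, and the other three parts have $\ell$ each.

Each block carries a vector $a_r\in\Gamma^p$ and a scale $v_r$. Initially $a_r=0$, and $v_r$ is the least power of two that is at least $e^{4L}$. A *sweep* has three steps, with ties broken by a fixed rule.

1. Compute the scores $\hat\mu_r=\ell^{-1}\sum_{i\in G_r}x_i[y_i-x_i^\top a_r]_{\sqrt{v_r}/\eta}$.
2. Find $a'\in(\Gamma^p)^R$ that minimizes
$$\sum_r\frac{2}{v_r}\|a_r'-a_r-\hat\mu_r/2\|_2^2+D(a'). \tag{2}$$
3. Let $c_r$ be the least power of two that is at least $2v_r+2\|a'_r-a_r\|_2^2$. Let $\hat q_r$ be the larger of the mean squared residuals of $a'_r$ on the two probes. Let $v'_r$ be the least multiple of $\eta c_r$ that is at least $\min\{c_r,\ \Lambda+1+(1+2\eta)\hat q_r\}$. Replace $(a,v)$ by $(a',v')$.

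Problem (2) separates into $p$ weighted univariate segmentations. Each is solved by optimal partitioning (Jackson et al., 2005) in $O(R^2)$ operations.

Call a block *good* if $v_r\le2\Lambda$. Stop when at least $(1-\sqrt\eta)R$ blocks are good. If this has not happened after $T=\lceil L/\eta\rceil$ sweeps, return $b$. Otherwise, let $S$ be the union of the fitting parts of the good blocks, and let $r(i)$ be the block containing $i$. Compute
$$\hat\beta\in\arg\min_\beta\ \frac1{2|S|}\sum_{i\in S}\bigl(y_i-x_i^\top a_{r(i)}-x_i^\top\beta\bigr)^2+\lambda\|\beta\|_1,\qquad\lambda=C_\lambda\sqrt{L/|S|}.$$
Return $b^+=b+\sqrt V(\bar a+\hat\beta)$, where $\bar a$ is the average of $a_r$ over the good blocks.

### 2.3 The Relay Procedure

Indices congruent to $0$, $1$ and $2$ modulo $3$ form the training, testing and refinement samples.

**(1) Relay the models.** Level $j$ of the dyadic tree on $(0,n]$ consists of intervals of length $n_j=n2^{-j}$. Let $j_0$ be the first level with $n_j\le\rho\delta$, and let $j_1$ be the first with $n_j\le\delta/256$. At level $j_0$, set $b_I=0$ and $V_{j_0}=\sigma^2$. For $j_0<j\le j_1$, put
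$$m_j=\lceil d(5n_j/\delta+2)\rceil+s\mathbf 1\{j=j_0+1\},\qquad V_j=V_{j-1}(1+4C_2m_jL/n_j),$$
with $C_2$ from Lemma 1. For an interval $I$ at level $j$ with parent $P$, set
$$b_I=\mathsf{Update}(\text{training indices in }P\setminus I,\ b_P,\ V_{j-1},\ m_j).$$
Define $V_*=V_{j_1}$. Let $\hat\theta_t=b_I$, where $I$ is the interval at level $j_1$ containing $t$.

**(2) Scan the residuals.** Let $\hat g_t(I)$ be the average of $x_i(y_i-x_i^\top\hat\theta_t)$ over the testing indices in $I$. Consider the scales $h=2^j\cdot4\lceil\delta/256\rceil$, $j\ge0$, and the multiples $t$ of $h/4$ in $[2h,n-2h]$. Reject the window $(t-h,t+h]$ if
$$\bigl\|\hat g_t((t,t+h])-\hat g_t((t-h,t])\bigr\|_{(d)}>C_{\mathsf t}\sqrt{V_*dL/h}.$$
Go through the rejected windows in order of increasing length. Keep each window that is disjoint from those already kept. Let $\hat K$ be the number kept.

**(3) Localize.** For a kept window, put $\hat g_-=\hat g_t((t-2h,t-h])$ and $\hat g_+=\hat g_t((t+h,t+2h])$. Let $w$ attain the maximum in $\|\hat g_+-\hat g_-\|_{(d)}$. For refinement indices, define
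$$Z_i=w^\top x_i(y_i-x_i^\top\hat\theta_t)-\tfrac12w^\top(\hat g_++\hat g_-).$$
The estimated changepoint minimizes $\sum_{t-h<i\le j}Z_i$ over $j\in[t-h,t+h]$.

## 3 Theoretical Justifications

### 3.1 Accuracy of the Relayed Models

**Condition 1 (Regression coefficients).** For all $i$, $\|\theta_i\|_0\le s$ and $\|\theta_i\|_2\le M$, where $s\le p$ and $M\ge\sigma$. Each change alters at most $d$ coordinates, where $1\le d\le2s$. For $k=1,\dots,K+1$, $\tau_k-\tau_{k-1}\ge\delta$, where $\delta$ is a positive integer.

**Condition 2 (Covariates and noises).** The pairs $(x_i,\epsilon_i)$ are independent, with $\mathbb Ex_i\epsilon_i=0$, $\mathbb E\epsilon_i^2\le\sigma^2$ and $\kappa I\preceq\Sigma\preceq I$ for a constant $\kappa>0$. Moreover, $\|\epsilon_i\|_{\Psi_2}\le C_x\sigma$ and $\|w^\top x_i\|_{\Psi_2}\le C_x\|w\|_\Sigma$ for every $w$.

Let $\mathrm{dist}(b,I)$ be the $\Sigma$-distance from $b$ to the convex hull of $\{\theta_i:i\in I,\ 1\le i\le n\}$.

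**Lemma 1 (One correction).** *Assume Condition 2. For every sufficiently small $\eta$, there are constants $C_\lambda,C_1,C_2$ with the following property. Let $b$ be fixed, and suppose that:*

*(a) for $i\in W$, $\theta_i=b+\phi+g_i$, where $\sigma^2+\|\phi\|_\Sigma^2\le V$, $D((g_i)_{i\in W})\le m$ and $\max_i\|g_i\|_2\le e^L\sqrt V$;*

*(b) $\theta_i$ changes at most once along any run of at most $N/m$ consecutive elements of $W$;*

*(c) $N\ge C_1mL$.*

*Then, with probability at least $1-e^{-5L}$,*
$$\sigma^2+\mathrm{dist}^2(b^+,W)\le V(1+C_2mL/N).$$

The inherited error $\phi$ need not be sparse, and it is passed on with leading constant one. The lemma can therefore be iterated.

**Theorem 1.** *Assume Conditions 1 and 2, with $\delta\ge C_0dL$ and $n\ge C_0sL$ for a sufficiently large constant $C_0$. Then*
$$V_*\le\sigma^2(1+CsL/n)\,\rho^{Cu}.$$
*With probability at least $1-e^{-4L}$,*
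$$\sigma^2+\mathrm{dist}^2\bigl(\hat\theta_t,[t-\delta/128,\,t+\delta/128]\bigr)\le V_*\quad\text{for all }t. \tag{3}$$
*The complete procedure uses $O(n/\delta)$ lasso fits and $O(np(s+L^2))$ further arithmetic operations.*

Away from the changepoints, (3) says that $\|\hat\theta_t-\theta_t\|_\Sigma^2\le V_*-\sigma^2$. No lower bound on the jump sizes is needed.

### 3.2 Changepoint Detection Accuracy

**Condition 3 (Change signals).** For $k=1,\dots,K$, the gap $\gamma_k=\min(\tau_k-\tau_{k-1},\tau_{k+1}-\tau_k)$ satisfies $\gamma_k\Delta_k^2\ge C_0V_*dL$.

**Theorem 2.** *Assume the conditions of Theorem 1 and Condition 3, with a suitable constant $C_{\mathsf t}$ and a sufficiently large $C_0$. There is an event $\mathbb G$ of probability at least $1-(np)^{-3}$ on which $\hat K=K$. For every $k$ and every $x\ge1$,*
$$\mathbb P\bigl\{|\hat\tau_k-\tau_k|>C(1+V_*/\Delta_k^2)\,x\ \big|\ \mathbb G\bigr\}\le2e^{-x}.$$

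If $\delta\gtrsim dL\log\rho$, then $V_*\asymp\sigma^2$. In that case $s$ disappears from both Condition 3 and the localization bound.

### 3.3 Lower Bounds and the Sharp Constant

The *Gaussian model* has $x_i\sim\mathcal N(0,I_p)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$, all independent. Let $\mathcal C(\delta,\Delta)$ be the set of sequences that satisfy Condition 1 and have $\Delta_k\ge\Delta>0$ for all $k$. Limits are taken as $p\to\infty$.

**Theorem 3.** *In the Gaussian model, let $2\le d\le s$, $n\ge\rho\delta$, $u_0=d\log p/\delta$ and $M^2\ge\sigma^2\rho^{2u_0}+\Delta^2$. Consider either of two cases:*

*(a) $s\le p^{1/5}$, with $V_-=\sigma^2\rho^{cu_0}$;*

*(b) $s=p^{o(1)}$ and $d,\rho\to\infty$, with $V_-=\sigma^2\rho^{(2-\varepsilon)u_0}$ for a fixed $\varepsilon\in(0,1)$.*

*For all large $p$ and any estimators $\hat K,\hat\tau_1,\hat\theta$, each of the following events has probability at least $1/3$ under some member of $\mathcal C(\delta,\Delta)$:*

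*(i) $\hat K\ne K$, provided that $\Delta^2\le c\,(u_0\wedge1)V_-$;*

*(ii) $|\hat\tau_1-\tau_1|\ge\frac12\lfloor\min\{\delta,\,V_-/(4\Delta^2)\}\rfloor$;*

*(iii) $\|\hat\theta-\theta_1\|_2^2\ge(V_--\sigma^2)/8$.*

*Here $c>0$ is an absolute constant.*

The exponent in case (b) can be attained.

**Theorem 4.** *In the Gaussian model, assume Condition 1, $n\ge\rho\delta$, $\log(nM/\sigma)=o(\log p)$, $\rho\to\infty$ and $u\to0$. For every fixed $\varepsilon>0$, a polynomial-time variant of Relay satisfies (3), with probability tending to one, for*
$$V_*=\sigma^2\rho^{(2+\varepsilon)u}.$$
*Under Condition 3 with this $V_*$, the conclusions of Theorem 2 hold with $\mathbb P(\mathbb G)\to1$ and with constants depending on $\varepsilon$.*

Say that detection is *achievable* if a polynomial-time estimator has $\mathbb P(\hat K=K)\to1$ uniformly over $\mathcal C(\delta,\Delta)$. Say that it is *impossible* if, for all large $p$, every estimator has worst-case error probability at least $1/3$.

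**Corollary 1 (Minimal spacing).** *In the Gaussian model, let $2\le d\le s$ and $M=\sigma n^a$, where $a$ is a sufficiently large fixed constant. Define $\delta_{\mathsf c}$ by (1), and put $z=\log(1+\sigma^{-2}\Delta^2\log\rho)$.*

*(i) Suppose that $s\le p^{1/5}$, $\log n=O(\log p)$ and $\Delta^2\le\sigma^2\rho$. There are constants $c,C$ such that, when $n\ge C\rho\delta_{\mathsf c}$, detection is achievable for $\delta\ge C\delta_{\mathsf c}$ and impossible for $\delta\le c\delta_{\mathsf c}$. The constant $C$ depends on $a$ and on the bound for $\log n/\log p$.*

*(ii) Suppose that $\log n=o(\log p)$, $n\ge3\rho\delta_{\mathsf c}$, $d\to\infty$, $z\to\infty$ and $z=o(\log\rho)$. For each fixed $\varepsilon\in(0,1)$, detection is achievable for $\delta\ge(2+\varepsilon)\delta_{\mathsf c}$ and impossible for $\delta\le(2-\varepsilon)\delta_{\mathsf c}$.*

**Remark 1 (Two regimes).** If $\Delta^2\lesssim\sigma^2/\log\rho$, then $\delta_{\mathsf c}\asymp\sigma^2d\log p/\Delta^2$, which does not involve $s$. Above this level, increasing $\Delta$ shortens the required spacing only logarithmically. For $\Delta\asymp\sigma$ and $s/d\to\infty$, we have $z\sim\log\log(s/d)$. Part (ii) then gives the formula in the abstract.

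## 4 Concluding Remarks

A segment does not have to support its own model fit. Models can be carried across many changepoints, at the price of inflating the worst-case noise variance by a power of $s/d$. In the Gaussian regimes of Section 3.3, this price belongs to the problem itself, and a polynomial-time method attains the best spacing.

Several questions remain. The procedure uses known parameter bounds, independent observations and a constant covariance. The lower bound needs $d\ge2$, and the upper bounds need $\delta\gtrsim dL$. The constants were chosen for the proofs, and we have not studied numerical performance.

## Appendix

## A Proof of Lemma 1

We work in the rescaled units. Thus $V=1$, $\sigma\le1$ and $y_i=x_i^\top f_i+\epsilon_i$, where $f_i=\phi+g_i$. In Steps 1–4, $C$ does not depend on $\eta$. A large $C_1$ makes both $\ell/L$ and $L\ge\log N$ as large as required in terms of $\eta$.

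Call a block *pure* if $f_i$ is constant on it, and *mixed* otherwise. At most $m=\eta^3R$ blocks are mixed. By (b), a block contains at most one change. Hence every $f_i$ with $i\in G_r\cup F_r$ is the constant value of $f$ on one of the two probes.

Let $\bar f_r$ be the average of $f_i$ over $G_r$. Define
$$Q_r(a_r)=\max_{i\in G_r\cup F_r}\|f_i-a_r\|_\Sigma^2,\qquad\mu_r=\Sigma(\bar f_r-a_r),\qquad\langle z,z'\rangle_v=\sum_r\frac{z_r^\top z'_r}{v_r}.$$
Call $(a,v)$ *admissible* if $v_r\ge\Lambda+Q_r(a_r)$ for all $r$. In that case $\|\mu_r\|_2^2\le Q_r(a_r)\le v_r$. The initial state is admissible. Within a sweep, write $z=a'-a$, $Q_r=Q_r(a_r)$ and $Q'_r=Q_r(a'_r)$.

**Step 1: the probes can be reused.** Fix $r$ and condition on all observations outside its two probes. These probes affect a sweep only through the integer $v'_r/(\eta c_r)\in\{1,\dots,1/\eta\}$. Therefore every vector evaluated on them during $T$ sweeps belongs to a fixed set of at most $\eta^{-T}$ vectors.

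Take such a vector $a'_r$ and a probe on which $f_i\equiv f$. By Bernstein's inequality, the mean squared residual is within $\eta(\|f-a'_r\|_\Sigma^2+1)$ of its expectation, except with probability $2e^{-c\eta^2\ell}$. A union bound shows that, with probability at least $1-e^{-6L}$, every sweep satisfies
$$Q'_r\le(1+2\eta)\hat q_r+1\ \text{ on all blocks},\qquad\hat q_r\le(1+\eta)Q'_r+2\ \text{ on pure blocks}.$$

If $(a,v)$ is admissible, the triangle inequality gives $c_r\ge\Lambda+Q'_r$. Hence $(a',v')$ is admissible too. Since $v_r\ge\eta^{-2}$ and $c_r\le4(v_r+\|z_r\|_2^2)$, we also have
$$
\begin{aligned}
v'_r&\le\Lambda+Q'_r+C\eta(v_r+\|z_r\|_2^2)&&\text{on pure blocks},\\
v'_r&\le4(v_r+\|z_r\|_2^2)&&\text{on all blocks}.
\end{aligned}\tag{4}
$$

**Step 2: a uniform bound for the scores.** Fix an admissible state and $a''\in(\Gamma^p)^R$. Put $z''=a''-a$.

The residuals in $G_r$ have $\Psi_2$-norm at most $C\sqrt{v_r}$, and $|x-[x]_h|\le x^2/h$. The Cauchy–Schwarz inequality therefore gives
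$$|\langle\mathbb E\hat\mu-\mu,z''\rangle_v|\le C\eta\sum_r\|z''_r\|_2/\sqrt{v_r}\le C\eta(R+\|z''\|_v^2).$$
Because of the clipping, $\langle\hat\mu-\mathbb E\hat\mu,z''\rangle_v$ is a sum of independent sub-Gaussian variables. By Hoeffding's inequality, its absolute value is at most $C\|z''\|_v\sqrt{x/(\eta^2\ell)}$ with probability at least $1-2e^{-x}$.

At most $(Rp|\Gamma|)^j\le e^{4Lj}$ sequences have $D(a)=j$. Every scale that can occur has the form $k\eta2^j$, with $k\le1/\eta$ and $0\le j\le3T+8L$. There are thus at most $e^{LR}$ possible vectors $v$.

Take $x=7L\{D(a)+D(a'')+R\}$ and $\ell\ge L/\eta^4$. With probability at least $1-8e^{-6L}$, simultaneously for all these admissible states and all $a''$,
$$|\langle\hat\mu-\mu,z''\rangle_v|\le C\eta\{\|z''\|_v^2+R+D(a)+D(a'')\}. \tag{5}$$

**Step 3: the iterates have few jumps.** Put $\psi_r(z)=(-2\mu_r^\top z_r+2\|z_r\|_2^2)/v_r$. Optimality in (2), together with (5), gives for every competitor $a''$
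$$
\begin{aligned}
\sum_r\psi_r(z)+D(a')\le{}&\sum_r\psi_r(z'')+D(a'')\\
&+C\eta\{\|z\|_v^2+\|z''\|_v^2+R+D(a)+D(a')+D(a'')\}.
\end{aligned}\tag{6}
$$
Rounding entries toward zero onto $\Gamma$ creates no jumps. It moves a vector in $[-e^L,e^L]^p$ by at most $\sqrt p\,e^{-L}\le1$.

Let $\tilde g_r$ be the value of $g_i$ at the first index of $G_r$. Then $D(\tilde g)\le m$ and $\|\tilde g_r-a_r\|_2^2\le4v_r/\kappa$. Use the rounding of $\tilde g$ as $a''$ in (6). Since $\psi_r(z)\ge\|z_r\|_2^2/v_r-1$, for small $\eta$ we obtain $\|z\|_v^2+D(a')\le CR+D(a)/2$. By induction, every sweep satisfies
$$\|z\|_v^2+D(a')\le CR. \tag{7}$$

**Step 4: the iteration stops.** Let $\alpha=\kappa/4$. Now take $a''$ to be the rounding of $a+\alpha(\tilde g-a)$. Then $D(a'')\le D(a)+m$ and $\|z''_r\|_2^2\le Cv_r$.

On a pure block, $z''_r$ is within Euclidean distance $2$ of $\alpha(\bar f_r-a_r)$. Hence
$$\psi_r(z'')\le\frac{-2\alpha Q_r+4\sqrt{Q_r}+4\alpha^2Q_r/\kappa+16}{v_r}\le-\frac{\alpha Q_r}{v_r}+20\eta.$$
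On a pure block we also have $(Q'_r-Q_r)/v_r\le\psi_r(z)$. On a mixed block, $\psi_r(z'')\le C$ and $\psi_r(z)\ge-1$. So (6) and (7) give
$$\sum_{\rm pure}\frac{Q'_r-Q_r}{v_r}+D(a')-D(a)\le-\alpha\sum_{\rm pure}\frac{Q_r}{v_r}+C\eta R. \tag{8}$$

Consider the potential $\Phi=\sum_r\log v_r+D(a)\ge0$. By (4) and $\log x\le x-1$, a pure block satisfies
$$\log\frac{v'_r}{v_r}\le\frac{Q'_r-Q_r}{v_r}-\frac{v_r-\Lambda-Q_r}{v_r}+C\eta\Bigl(1+\frac{\|z_r\|_2^2}{v_r}\Bigr).$$
A mixed block satisfies $\log(v'_r/v_r)\le\log(4/\eta)+\eta\|z_r\|_2^2/v_r$. Summing, and using (7), (8) and admissibility, we get
$$\Phi'-\Phi\le-\alpha\sum_{\rm pure}(1-\Lambda/v_r)+C\eta R.$$

Until the stopping rule is met, the last sum is at least $(\sqrt\eta R-m)/2$. For small $\eta$, each sweep therefore lowers $\Phi$ by at least $\alpha\sqrt\eta R/4$. Initially $\Phi\le5LR$. The rule is thus met within $20L/(\alpha\sqrt\eta)<T$ sweeps. At that point $|S|\ge N/2$.

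**Step 5: the lasso correction.** Condition on the probes and score parts. Then $S$ and $a$ are fixed, and the observations in $S$ have not been used.

For $i\in S$, put $h_i=f_i-a_{r(i)}$, so that $\|h_i\|_\Sigma^2\le\Lambda$. Their average is $\bar h=\phi+\beta^\circ$, where the support $J$ of $\beta^\circ$ has size at most $m+D(a)\le CR$. Let $\hat\Sigma$ be the sample second-moment matrix on $S$.

For a large $C_\lambda$, Bernstein's inequality gives, with probability at least $1-e^{-6L}$,
$$\frac1{|S|}\sum_{i\in S}x_i\{x_i^\top(h_i-\beta^\circ)+\epsilon_i\}=\Sigma\phi+\xi,\qquad\|\xi\|_\infty\le\lambda/2.$$

We next use Lemma 12 of Loh and Wainwright (2012). It states that if $|w^\top Aw|\le t$ for all $2k$-sparse unit vectors, then $|w^\top Aw|\le27t(\|w\|_2^2+\|w\|_1^2/k)$ for all $w$. Take $A=\hat\Sigma-\Sigma$, $t=\kappa/108$ and $k=\lfloor c|S|/L\rfloor$. Bernstein's inequality on $1/4$-nets of the sparse spheres, of total size at most $(9p)^{2k}$, verifies the hypothesis with probability at least $1-e^{-6L}$. Thus
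$$w^\top\hat\Sigma w\ge\tfrac34\|w\|_\Sigma^2-C\frac{L}{|S|}\|w\|_1^2\quad\text{for all }w. \tag{9}$$

Now let $w=\hat\beta-\beta^\circ$ and $\chi=2\lambda\sqrt{|J|/\kappa}$. For a large $C_1$, $\chi\le1$. The optimality conditions of the lasso give
$$
\begin{aligned}
w^\top\hat\Sigma w-w^\top\Sigma\phi&\le\tfrac\lambda2\|w\|_1+\lambda(\|\beta^\circ\|_1-\|\hat\beta\|_1)\\
&\le\chi\|w\|_\Sigma-\tfrac\lambda2\|w\|_1.
\end{aligned}\tag{10}
$$
Since $w^\top\hat\Sigma w\ge0$ and $\|\phi\|_\Sigma\le1$, it follows that $\|w\|_1\le4\|w\|_\Sigma/\lambda$. For a large $C_\lambda$, (9) then gives $w^\top\hat\Sigma w\ge\frac58\|w\|_\Sigma^2$. Using (10) once more,
$$\|w-\phi\|_\Sigma^2\le\|\phi\|_\Sigma^2-\tfrac14\|w\|_\Sigma^2+2\chi\|w\|_\Sigma\le\|\phi\|_\Sigma^2+4\chi^2. \tag{11}$$

Here $4\chi^2\le C_2mL/N$. Also, $w-\phi=\bar a+\hat\beta-|S|^{-1}\sum_{i\in S}f_i$. Undoing the rescaling proves the stated bound. The total failure probability is at most $11e^{-6L}\le e^{-5L}$. ∎

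## B Proof of Theorem 1

We show by induction that, for an interval $I$ at level $j>j_0$ with parent $P$,
$$\sigma^2+\mathrm{dist}^2(b_I,P\setminus I)\le V_j.$$
The vector $b_P$ depends only on data outside $P$. We may therefore condition on it and apply Lemma 1. The number $N$ of training indices in $P\setminus I$ lies between $n_j/4$ and $n_j/2$.

*Hypothesis (a).* At level $j_0+1$, take $\phi=0$ and $g_i=\theta_i$. Then $D(g)\le s+d(n_j/\delta+1)\le m_j$.

At later levels, let $\bar\theta$ be the $\Sigma$-projection of $b_P$ onto the convex hull of the coefficients in the sibling of $P$. Take $\phi=\bar\theta-b_P$ and $g_i=\theta_i-\bar\theta$. Each $g_i$ is supported on coordinates that change within the parent of $P$, whose length is $4n_j$. Hence
$$D(g)\le d(4n_j/\delta+1)+d(n_j/\delta+1)\le m_j.$$
In both cases, $\|g_i\|_2\le2M\le e^L\sigma$.

*Hypothesis (b).* Since $N/m_j\le\delta/10$, such a run of training indices spans fewer than $\delta$ time points.

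*Hypothesis (c).* We have $n_j>\delta/512$ and $n_{j_0+1}\ge\min(n/2,\rho\delta/4)$. Therefore
$$m_jL/n_j\le Cu+C(sL/n)\mathbf 1\{j=j_0+1\},$$
which is small when $C_0$ is large.

There are $O(\log\rho)$ levels, so the last display also gives the bound on $V_*$. There are $O(n/\delta)\le n$ updates, which gives the probability bound. A leaf and its sibling together have length at most $\delta/128$, so (3) follows.

Apart from its lasso fit, an update costs $O(L(Np+pm^2))=O(Np(L+m))$. Since $\sum_jm_j=O(s)$, all updates together cost $O(np(s+L^2))$. The scan costs $O(np)$ per scale, and localization costs $O(np)$. ∎

## C Proof of Theorem 2

Condition on a training sample for which (3) holds. For a window $(t-h,t+h]$, let $I$ be any of the four intervals of length $h$ that partition the *doubled window* $(t-2h,t+2h]$.

Apply Bernstein's inequality to each coordinate and use $\|\cdot\|_{(d)}\le\sqrt d\|\cdot\|_\infty$. With probability at least $1-e^{-4L}$, all these intervals satisfy
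$$\|\hat g_t(I)-\mathbb E\hat g_t(I)\|_{(d)}\le C_3\Bigl(\sigma+\max_{i\in I}\|\theta_i-\hat\theta_t\|_\Sigma\Bigr)\sqrt{dL/h}. \tag{12}$$
Let $\mathbb G$ be the intersection of (3) and (12). Set $C_{\mathsf t}=200C_3/\sqrt\kappa$.

**No false rejections.** Suppose that $\theta_i$ is constant on a window. Since $h\ge\delta/64$, (3) shows that the bracket in (12) is at most $2\sqrt{V_*}$ on both halves. The window is therefore not rejected.

**Every change is found.** If the doubled window contains only the change $\tau_k$, the right side of (12) is at most
$$\xi=C_3(2\sqrt{V_*}+\Delta_k)\sqrt{dL/h}.$$
The jump $\beta=\theta_{\tau_k+1}-\theta_{\tau_k}$ is $d$-sparse, so
$$\sqrt\kappa\Delta_k\le\beta^\top\Sigma\beta/\|\beta\|_2\le\|\Sigma\beta\|_{(d)}\le\Delta_k.$$

Let $h_k$ be the largest scale not exceeding $\gamma_k/16$, so that $h_k>\gamma_k/32$. Choose a center within $h_k/8$ of $\tau_k$. The expected contrast of this window is $\Sigma\beta$ times a factor in $[1/2,1]$. Its statistic is thus at least $\sqrt\kappa\Delta_k/2-2\xi$. By Condition 3 and $\delta\ge C_0dL$, this exceeds the threshold when $C_0$ is large.

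Some kept window of scale at most $h_k$ meets this rejected window. Its doubled window lies within distance $5h_k<\gamma_k$ of $\tau_k$. The kept window contains a change, which must therefore be $\tau_k$. Kept windows are disjoint and each contains a change. Hence $\hat K=K$.

**Localization.** Consider the kept window for $\tau_k$. Its rejection implies
$$C_{\mathsf t}\sqrt{V_*dL/h}<\Delta_k+2\xi.$$
For a large $C_0$, we also have $C_3\sqrt{dL/h}\le\sqrt\kappa/40$. Together these give $\xi\le\sqrt\kappa\Delta_k/25$.

The two outer intervals lie on opposite sides of $\tau_k$. Thus $w^\top(\hat g_+-\hat g_-)\ge\sqrt\kappa\Delta_k-2\xi$. Now condition also on the testing sample. By (12), the independent variables $Z_i$ satisfy
$$\mathbb EZ_i\le-\sqrt\kappa\Delta_k/4\quad(i\le\tau_k),\qquad\mathbb EZ_i\ge\sqrt\kappa\Delta_k/4\quad(i>\tau_k).$$
Their centered $\Psi_1$-norms are at most $C(\sqrt{V_*}+\Delta_k)$.

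Take $\vartheta=c\Delta_k/(V_*+\Delta_k^2)$. For $i>\tau_k$, we get $\mathbb Ee^{-\vartheta Z_i}\le e^{-\iota}$, where $\iota=c'\Delta_k^2/(V_*+\Delta_k^2)$. If $\hat\tau_k\ge\tau_k+3j$, then some partial sum that starts after $\tau_k$ and has at least $j$ terms is nonpositive. The maximal inequality for nonnegative supermartingales bounds the probability of this event by $e^{-\iota j}$. The left side is symmetric. Taking $j=\lceil x/\iota\rceil$ completes the proof. ∎

## D Proof of Theorem 3

We first prove the form of soft covering that we need.

**Lemma 2.** *Let $X$ be an $N\times q$ standard Gaussian matrix. Under $P_j$, let $y=aX_{\cdot j}+\sqrt U\,\xi$, where $\xi$ is standard Gaussian and independent of $X$. Under $P_\varnothing$, let $y\sim\mathcal N(0,(U+a^2)I_N)$ be independent of $X$. Put $\mathcal I=\frac N2\log(1+a^2/U)$. For $0<\vartheta\le1$ and $0<A\le q$, define*
$$\pi=e^{\vartheta(1+\vartheta)\mathcal I}A^{-\vartheta}+\sqrt{A/q}.$$
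*Then $\mathrm{TV}(q^{-1}\sum_jP_j,P_\varnothing)\le\pi$. Moreover, no estimator identifies a uniformly chosen $j$ with probability greater than $\pi$.*

*Proof.* Let $\mathcal L_j=dP_j/dP_\varnothing$ and $\varrho^2=a^2/(U+a^2)$. Under $P_j$,
$$\log\mathcal L_j=\mathcal I+\frac12\sum_i\Bigl(\frac{y_i^2}{U+a^2}-\xi_i^2\Bigr).$$
Factor each difference of squares. Including the factor $1/2$, each term is distributed as $\varrho$ times a product of two independent standard normal variables. Hence
$$\mathbb E_j\mathcal L_j^\vartheta=e^{\vartheta\mathcal I}(1-\vartheta^2\varrho^2)^{-N/2}\le e^{\vartheta(1+\vartheta)\mathcal I},$$
where we used $(1-\varrho^2)^{\vartheta^2}\le1-\vartheta^2\varrho^2$. By Markov's inequality, $P_j(\mathcal L_j>A)$ is at most the first term of $\pi$.

Under $P_\varnothing$ and given $y$, the $\mathcal L_j$ are independent and identically distributed with mean one. Split each of them at the level $A$. The lower part has conditional variance at most $A$. The upper part has expectation $P_j(\mathcal L_j>A)$. This gives the bound on total variation.

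Finally, an estimator $\hat\jmath$ succeeds with probability
$$q^{-1}\sum_j\mathbb E_\varnothing[\mathcal L_j\mathbf 1\{\hat\jmath=j\}]\le A/q+P_1(\mathcal L_1>A)\le\pi.\qquad∎$$

**The prior.** Let $\zeta=1/100$ in case (a), and $\zeta=1-\varepsilon/4$ in case (b). Put $J=\lfloor s/d\rfloor-1$. For $j=0,\dots,J$, let $I_j=(0,(j+3)\delta]$. Note that $(J+4)\delta\le\rho\delta\le n$.

Assign $k_0=\lfloor d/2\rfloor$ *slots* to $I_0$, and $k_j=d-1$ slots to $I_j$ for $j\ge1$. Reserve one coordinate as a *marker*. Divide the other coordinates into $s$ disjoint pools of size $q=\lfloor(p-1)/s\rfloor$, and give each slot its own pool. Each slot independently picks a uniform coordinate from its pool. That coefficient equals the slot's amplitude on the slot's interval, and is zero elsewhere.

Order the slots from the longest interval to the shortest, starting with $U=\sigma^2$. For a slot of $I_j$, choose the amplitude $a>0$ so that
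$$\tfrac12|I_j|\log(1+a^2/U)=\zeta\log p,$$
and then replace $U$ by $U+a^2$. The final value $U_*$ satisfies
$$\log(U_*/\sigma^2)=2\zeta u_0\sum_{j=0}^J\frac{k_j/d}{j+3}.$$
The sum lies between $c\log\rho$ and $\log\rho$. In case (b), it equals $(1-o(1))\log\rho$. Consequently,
$$V_-\le U_*\le\sigma^2\rho^{2u_0}.$$
The squared amplitudes of all slots sum to $U_*-\sigma^2$. Those of $I_0$ sum to
$$v_0=U_*\bigl(1-e^{-2\zeta k_0\log p/(3\delta)}\bigr)\ge c\,(u_0\wedge1)U_*.$$

The marker is zero on the last segment. Going backwards in time, it switches between $0$ and $\Delta$ at the right endpoint of each $I_j$. Every resulting sequence belongs to $\mathcal C(\delta,\Delta)$.

**Replacing slots by noise.** Replace the slots, in the order above, by independent Gaussian noise of the same variance on the same intervals. When a slot is reached, the noise variance on its interval is the value of $U$ used to define its amplitude. The remaining slots, the marker and the other observations are added by the same random mechanism before and after the replacement. By Lemma 2, each replacement therefore changes the law by at most $\pi$ in total variation.

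In case (a), take $\vartheta=1$ and $A=p^{1/4}$, which gives $\pi=O(p^{-0.23})$. In case (b), fix $\vartheta$ and $\zeta'$ with $(1+\vartheta)\zeta<\zeta'<1$, and take $A=p^{\zeta'}$. In both cases $s\pi\to0$.

The law of the data is thus within $o(1)$ of a *reference law*. Under that law, only the marker is active, and the noise variance on $I_0$ is $U_*$.

**Part (i).** Define a second prior by replacing the slots of $I_0$ with two independent copies. The copies use distinct pools and the same amplitudes. One copy is active on $(0,\delta]$ and the other on $(\delta,3\delta]$. At most $s$ pools are used.

This adds a change at $\delta$. It alters $2k_0\le d$ coordinates and has squared size $2v_0\ge\Delta^2$. Shorter intervals only decrease $\mathcal I$, so the second prior is also within $o(1)$ of the same reference law. The two priors have different values of $K$. Any estimator therefore errs with probability at least $1/2-o(1)$ under one of them.

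**Part (ii).** Let $w=\lfloor\min\{\delta,V_-/(4\Delta^2)\}\rfloor$. In the first prior, add one more switch of the marker, either at $\delta$ or at $\delta+w$. The two reference laws have Kullback–Leibler divergence $w\Delta^2/(2U_*)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. An error of at least $w/2$ thus has probability at least $3/8-o(1)$ under one of the two priors.

**Part (iii).** Use the first prior and fix a slot. Reveal the positions of all later slots, and replace the earlier slots by noise. By Lemma 2, the position of this slot can be identified with probability at most $(s+1)\pi=o(1)$.

If the squared error of $\hat\theta$ on the slot's pool is below $a^2/4$, the entry of largest absolute value in that pool identifies the position. By Markov's inequality, with probability $1-o(1)$, the slots for which this happens carry at most half of the total $U_*-\sigma^2$. The other slots contribute a squared error of at least $(U_*-\sigma^2)/8$. ∎

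## E Proof of Theorem 4

Fix a small $\varepsilon$. We prove the result with exponent $(2+C\varepsilon)u$, which suffices. In this appendix, $C$ is absolute, while $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$.

Put $B=\lceil e^{1/\varepsilon}\rceil$ and $\nu=\lceil3/\varepsilon\rceil$. The residues $0$, $1$ and $2$ modulo $\nu$ now form the training, testing and refinement samples. All other indices form the *main* sample. Take $\eta$ small in terms of $\varepsilon$.

### E.1 A Pilot with Nearly the Right Variance

**Lemma 3.** *In the Gaussian model, suppose that the training indices of an interval of length $H'$ satisfy the hypotheses of Lemma 1, with $mL/N\to0$. From these data and $b$, one can compute in polynomial time a set $S'$ of main indices in the interval and vectors $\tilde\theta_i$, $i\in S'$. With probability at least $1-2e^{-5L}$, they satisfy $|S'|\ge(1-2\varepsilon)H'$ and*
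$$\max_{i\in S'}\|\tilde\theta_i-\theta_i\|_2^2\le4\Lambda V,\qquad\sigma^2+\frac1{|S'|}\sum_{i\in S'}\|\tilde\theta_i-\theta_i\|_2^2\le(1+\varepsilon)V.$$

*Proof.* Run $\mathsf{Update}$, and use the units and notation of Appendix A. Let $S'$ consist of the main indices lying between the first and last elements of $F_r$, over all good blocks. Each good block contributes $(\ell/\eta-1)(\nu-3)$ indices. This gives the bound on $|S'|$.

For a good block, let $\bar h_r$ be the average of $h_i$ over $F_r$. Let $z_r$ be the average of $x_i(y_i-x_i^\top a_r)$ over $F_r$. Since $\Sigma=I$, the conditional mean of $z_r$ is $\bar h_r$.

By Bernstein's inequality, there is a known $t_0=O(\sqrt{L/\ell})=o(1)$ with the following property. With probability at least $1-e^{-5L}$, in every coordinate and on every run of $k$ successive good blocks, the average of $z_r-\bar h_r$ has absolute value at most $t_0/\sqrt k$.

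In each coordinate, choose a sequence $\hat h$ with the fewest jumps such that $z-\hat h$ satisfies these inequalities on all runs where $\hat h$ is constant. This is the construction of Frick et al. (2014), and dynamic programming computes it.

Suppose that a coordinate of $(\bar h_r)$ has $k$ jumps. Then $\hat h$ has at most $k$ jumps in that coordinate. Each cell of the common refinement contributes a squared error of at most $4t_0^2$. After both sequences are centered at their means, the squared error is zero if $k=0$, and at most $12kt_0^2$ otherwise. The total number of jumps is at most $2m+D(a)=O(R)$. Hence the centered squared error, averaged over good blocks, is $o(1)$.

Let $\tilde h_r$ be the projection of $\hat\beta+\hat h_r-\mathrm{avg}(\hat h)$ onto the Euclidean ball of radius $\sqrt\Lambda$. This ball contains $\bar h_r$. The constant and centered components are orthogonal, so (11) gives
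$$\mathrm{avg}_r\|\tilde h_r-\bar h_r\|_2^2\le\|\hat\beta-\bar h\|_2^2+o(1)\le\|\phi\|_2^2+o(1).$$

In the original units, set $\tilde\theta_i=b+\sqrt V(a_r+\tilde h_r)$ on block $r$. Every $i\in S'$ shares its coefficient vector with an endpoint of its $F_r$. Its squared error is therefore at most $4\Lambda V$. On pure blocks, the squared error equals $V\|\tilde h_r-\bar h_r\|_2^2$. Mixed blocks form a fraction at most $2\eta^3$ of the good blocks, so they add at most $8\eta V$ to the average. ∎

### E.2 One Step toward a Target Time

Fix $t\le n/2$. For $t>n/2$, reverse time. We maintain a radius $H$, a number $V$, and a vector $b\in[-M,M]^p$ that depends only on training and main observations after $t+H$. Put $\phi_j=\theta_{t+1,j}-b_j$.

The invariant is that there is a set $J$, containing every coordinate that changes within $(t,t+H]$, such that
$$|J|\le3dH/\delta,\qquad\sigma^2+\sum_{j\notin J}\phi_j^2\le V. \tag{13}$$
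It holds initially for $H=\rho\delta/2$, $b=0$ and $V=\sigma^2$. Indeed, let $J$ consist of the changing coordinates and the support of $\theta_{t+1}$.

While $H'=H/B\ge\delta/\varepsilon$, perform the following step. For $a=1,\dots,B-1$, apply Lemma 3 to the cell $(t+aH',t+(a+1)H']$, with $m=\lceil5dH/\delta\rceil$. Its hypotheses follow from (13), with $g_i$ equal to $\theta_i-b$ restricted to $J$, and $mL/N=O(u)$. Call the resulting set $S_a$.

For $i$ in these sets, define
$$Y_i=\tilde\theta_i-b+x_i(y_i-x_i^\top\tilde\theta_i).$$
Let $\bar Y^{(a)}$ be the average of $Y_i$ over $S_1\cup\dots\cup S_a$. The size $N_a$ of this union satisfies $(1-2\varepsilon)aH'\le N_a\le H$. *Flag* coordinate $j$ if
$$|\bar Y_j^{(a)}|>(1+3\varepsilon)\sqrt{2V\log p/N_a}\quad\text{for some }a.$$
Add $\bar Y_j^{(1)}$ to $b_j$ for each flagged $j$. Then clip to $[-M,M]$, which cannot increase the error in any coordinate.

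**Concentration.** Condition on $b$ and the pilots, and put $h_i=\theta_i-\tilde\theta_i$. The $Y_i$ are independent with mean $\theta_i-b$. Coordinate $j$ has variance $\sigma^2+\|h_i\|_2^2+h_{ij}^2$ and centered $\Psi_1$-norm $O(\sqrt V)$.

Let $E=J\cup E_1\cup E_2$, where:

- $E_1$ contains the $j\notin J$ with $\phi_j^2>\varepsilon^2V\log p/H$;
- $E_2$ contains the $j$ for which the average of $h_{ij}^2$ over some $S_a$ exceeds $\varepsilon V$.

Then $|E_2|\le2B/\varepsilon$ and, for large $p$, $|E|\le3n$. Since $\log n=o(\log p)$, Bernstein's inequality gives, with probability at least $1-n^{-3}$,
$$|\bar Y_j^{(a)}-\mathbb E\bar Y_j^{(a)}|^2=O(V\log n/H)=o(V\log p/H)\quad\text{for all }j\in E\text{ and all }a. \tag{14}$$

For $j\notin E$, the average variance is at most $(1+2\varepsilon)V$. A centered variable $X$ with $\Psi_1$-norm $O(\sqrt V)$ satisfies
$$\log\mathbb Ee^{\vartheta X}\le\tfrac12\vartheta^2\mathrm{Var}(X)+O(|\vartheta|^3V^{3/2})$$
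when $|\vartheta|\sqrt V$ is small. Since $N_a/\log p\to\infty$, Chernoff's bound gives, for large $p$,
$$\mathbb P\Bigl\{|\bar Y_j^{(a)}-\phi_j|>(1+2\varepsilon)\sqrt{2V\log p/N_a}\Bigr\}\le p^{-1-\varepsilon}.$$
Also $|\phi_j|\le\varepsilon\sqrt{2V\log p/N_a}$. Thus, with probability at least $1-Bp^{-\varepsilon}$, no coordinate outside $E$ is flagged.

**The new error.** Let $J'\subset J$ be the set of coordinates that change within $(t,t+2H']$. Then $|J'|\le3dH'/\delta$. For $j\notin J'$, $\mathbb E\bar Y_j^{(1)}=\phi_j$. By (14), the new squared error of a flagged coordinate outside $J'$ is $o(V\log p/H)$. There are three cases.

1. *Coordinates outside $J$.* An unflagged coordinate keeps its error, and a flagged coordinate of $E_1$ improves. The coordinates of $E_2$ add $o(uV)$ in total.
2. *Flagged coordinates of $J\setminus J'$.* These add $|J|\cdot o(V\log p/H)=o(uV)$.
3. *Unflagged coordinates of $J\setminus J'$.* Let $a(j)\in\{1,\dots,B-1\}$ be the largest $a$ such that coordinate $j$ is constant on $(t,t+(a+1)H']$. Then $\mathbb E\bar Y_j^{(a(j))}=\phi_j$, and (14) gives
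$$\phi_j^2\le(2+C\varepsilon)\frac{V\log p}{a(j)H'}.$$

For each $a\le B-2$, at most $d(H'/\delta+1)\le(1+\varepsilon)dH'/\delta$ coordinates have $a(j)=a$. At most $3dH/\delta$ have $a(j)=B-1$. The third case therefore adds at most $(2+C\varepsilon)uV(\log B+C)$.

Since $\log B\ge1/\varepsilon$, the invariant (13) holds at radius $H'$ with the set $J'$ and
$$V'=V\,B^{(2+C\varepsilon)u}.$$

### E.3 Final Result

There are at most $\log\rho/\log B$ steps. At the end, $\delta/\varepsilon\le H<B\delta/\varepsilon$ and $V\le\sigma^2\rho^{(2+C\varepsilon)u}$.

Apply $\mathsf{Update}$ once more, to the training indices in $(t,t+\delta/128]$, with $m=\lceil5dH/\delta\rceil=O(d)$. Call the output $\hat\theta_t$. By Lemma 1, this multiplies the variance bound by $1+O(u)$. That factor is at most $\rho^{\varepsilon u}$ for large $p$, because $\rho\to\infty$.

There are at most $n^2$ pairs of a target and a step. The total failure probability is therefore $O(n^{-1}+n^2p^{-\varepsilon}+n^2e^{-5L})=o(1)$. This proves (3).

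Appendix C uses only (3) and the independence of the testing and refinement samples from the $\hat\theta_t$. Replacing the modulus $3$ by $\nu$ changes only its constants. ∎

## F Proof of Corollary 1

Put $l=\log\rho\ge1$. Then
$$\Delta^2/\sigma^2=(e^z-1)/l,\qquad\delta_{\mathsf c}=d\log p\cdot l/z.$$
We use the inequalities $ze^{z/2}\le e^z-1\le ze^z$. We also use the fact that $\mathcal C(\delta,\Delta)$ grows as $\delta$ decreases. Condition 3 holds on the whole class whenever $C_0uV_*\le\Delta^2$.

**Part (i).** Here $z\le2l$ and $L=O(\log p)$.

Suppose that $\delta\ge C\delta_{\mathsf c}$. Then $u\le\varepsilon_1z/l$, where $\varepsilon_1$ can be made arbitrarily small by increasing $C$. Since $n\ge2Cs\log p$, Theorem 1 applies. It gives $V_*\le2\sigma^2e^{C'\varepsilon_1z}$, where $C'$ is its constant. For small $\varepsilon_1$,
$$C_0uV_*\le\sigma^2ze^{z/2}/l\le\Delta^2.$$
Theorem 2 shows that detection is achievable.

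For the converse, the threshold in Theorem 3(i) is at least $c_1\sigma^2u_0\rho^{c_1u_0}$ for an absolute constant $c_1\in(0,1)$. When $u_0>1$, this follows from $\rho^{cu_0/2}\ge cu_0/2$. We may assume $c_1\delta_{\mathsf c}\ge1$ and take $\delta=\lfloor c_1\delta_{\mathsf c}\rfloor$. Then $c_1u_0\ge z/l$, so the threshold is at least $\sigma^2ze^z/l\ge\Delta^2$. Also $u_0\le4/c_1$ and $\rho\le n$, so the condition on $M$ holds for large $a$. Theorem 3(a) applies.

**Part (ii).** The hypotheses imply $\rho\to\infty$, $s\le n=p^{o(1)}$ and $L\sim\log p$.

At $\delta=\lceil(2+\varepsilon)\delta_{\mathsf c}\rceil$, we have $u\sim z/\{(2+\varepsilon)l\}\to0$. Theorem 4, applied with $\varepsilon/2$, gives $V_*\le\sigma^2e^{(1-\varepsilon')z}$ for some fixed $\varepsilon'>0$. Since $z\to\infty$, $uV_*=o(\Delta^2)$. Detection is therefore achievable.

At $\delta=\lfloor(2-\varepsilon)\delta_{\mathsf c}\rfloor$, we have $u_0\sim z/\{(2-\varepsilon)l\}\to0$. Theorem 3(b), applied with $\varepsilon/2$, has $V_-\ge\sigma^2e^{(1+\varepsilon'')z}$ for some fixed $\varepsilon''>0$. Hence $\Delta^2=o(u_0V_-)$, and detection is impossible. ∎
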